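# A sharp condition number bound on the false edges of graphical lasso tuned by Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Summary.** Robust selection (RobSel) tunes graphical lasso through the confidence level $1-\alpha$ of a distributionally robust optimization (DRO) problem. It has been claimed to keep the asymptotic family-wise error rate below $\alpha$. We determine the guarantee that holds instead when the covariance matrix has condition number at most $\kappa$.

Consider $n$ Gaussian observations of $d$ variables, $s$ true edges, an unpenalized diagonal and the exact RobSel radius. If $d\to\infty$ and $(s+1)\log d=o(n)$, then for every $\varepsilon>0$ there are at most $\{(\kappa-\kappa^{-1})^2/4+\varepsilon\}s$ false edges, with asymptotic probability at least $1-\alpha$.

The constant is optimal for every $\kappa>1$. We construct correlation matrices for which, as $n\to\infty$ and then $d\to\infty$, every graph on the regularization path either has nearly this many false edges or misses nearly all true edges. In this limit, the threshold for false discovery proportion control by RobSel is exactly $\{(\kappa^2-1)/(\kappa^2+1)\}^2$, whatever the value of $\alpha$.

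## 1 Introduction

The zeros of the precision matrix $\Omega=\Sigma^{-1}$ of a Gaussian vector encode its conditional independence graph. Graphical lasso estimates this graph by $\ell_1$-penalized likelihood (Yuan & Lin 2007; Friedman et al. 2008). Cisneros-Velarde et al. (2020) identified its regularization parameter with the radius of a Wasserstein ambiguity set. Their RobSel procedure chooses the radius from a confidence level $1-\alpha$.

Tran et al. (2022, Theorem 1) state that RobSel has asymptotic family-wise error rate (FWER) at most $\alpha$ for every $\Omega$. Their proof bounds $\mathbb P(U^*\ne0)$ by $\alpha$, where $U^*$ is the limit of the rescaled estimation error. However, $U^*=0$ would force the diagonal of the limiting Gaussian noise to vanish, so this probability equals one. Some restriction is unavoidable, because graphical lasso can be inconsistent under every tuning sequence (Meinshausen 2008). This leaves the question of how many false edges RobSel can produce.

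Existing theory mostly concerns the absence of errors. Exact recovery holds under irrepresentability conditions (Ravikumar et al. 2011; Graczyk et al. 2025), which can fail in natural models (Heinävaara et al. 2016). Hejný et al. (2026) study the limit of the selected pattern in fixed dimension, and Banerjee et al. (2008) control false connections between distinct components. In linear regression, Zhang and Huang (2008) and Zhang (2010) bound the size of the selected model through a ratio of eigenvalues. Su et al. (2017) find the exact trade-off between true and false discoveries of the lasso for independent Gaussian designs. We know of no earlier sharp bound on the number of false edges of graphical lasso.

Our work gives such a bound without irrepresentability. Define

$$
c(\kappa)=\frac{(\kappa^2-1)^2}{4\kappa^2},\qquad q(\kappa)=\frac{c(\kappa)}{1+c(\kappa)}=\left(\frac{\kappa^2-1}{\kappa^2+1}\right)^2 .
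$$

In the setting of the Summary, which allows $d\gg n$, Theorem 1 bounds the number of false edges per true edge by $c(\kappa)+\varepsilon$ at asymptotic confidence $1-\alpha$. Theorem 2 shows that no tuning rule with nontrivial power has a smaller worst-case constant. Both theorems have versions for a penalized diagonal.

The lower bound is the harder direction, because the Hessian $\Sigma\otimes\Sigma$ cannot be chosen as freely as a regression design. We build the examples from a planar martingale that circles between four absorbing points.

## 2 DRO formulation and false edges of graphical lasso

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, and let $A_n=n^{-1}\sum_kX_kX_k^\top$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_F$ for the Frobenius norm. The ratio of the extreme eigenvalues is denoted by $\operatorname{cond}(\cdot)$.

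For $\lambda>0$ and an input $A\succeq0$ with positive diagonal, graphical lasso is the unique solution $\hat K$ of

$$
\min_{K\succ0}\Big\{\operatorname{tr}(KA)-\log|K|+\lambda\sum_{i\ne j}|K_{ij}|+\tau\lambda\sum_iK_{ii}\Big\},\qquad \tau\in\{0,1\}. \tag{1}
$$

The DRO formulation gives $\tau=1$, while the limit problem in the proof of Tran et al. has $\tau=0$. We treat both. As in their theorem, RobSel means (1) with $A=A_n$ and $\lambda$ equal to the exact radius

$$
\delta=\inf\{x>0:\ \mathbb P(\|A_n-\Sigma\|_\infty\le x)\ge1-\alpha\}. \tag{2}
$$

Let $\Xi=\{(i,j):\Omega_{ij}=0\}$. Suppose the true graph has $s$ edges and $m\le2s$ non-isolated nodes, and put $s_\tau=s+\tau m/2$. Let $TP$ and $FP$ count the true and false edges of $\hat K$. The false discovery proportion is $FDP=FP/\max(TP+FP,1)$.

Call a symmetric matrix $Z$ a *subgradient at $K$* if $Z_{ii}=\tau$, $\|Z\|_\infty\le1$, and $Z_{ij}=\operatorname{sign}K_{ij}$ whenever $i\ne j$ and $K_{ij}\ne0$. The solution of (1) is characterized by

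$$
\hat K^{-1}=A+\lambda\hat Z\quad\text{for a subgradient }\hat Z\text{ at }\hat K. \tag{3}
$$

We use two standard consequences of (3) (Mazumder & Hastie 2012).

- **(S1)** If $|A_{ij}|\le\lambda$ whenever $i$ and $j$ lie in different classes of a partition, then $\hat K$ is block diagonal. Each block solves (1) for the corresponding block of $A$.
- **(S2)** If $|A_{ij}|>\lambda$ with $i\ne j$, then neither $i$ nor $j$ is isolated in the selected graph.

Multiplying $A$ and $\lambda$ by the same positive constant does not change the selected graph.

Both of our bounds use the following perturbation estimate, which is in the spirit of Rothman et al. (2008).

**Lemma 1 (Stability).** *Let $\tilde K$ be symmetric with eigenvalues in $[1/b,b]$, and let $\tilde Z$ be a subgradient at $\tilde K$. Put $\tilde N=A+\lambda\tilde Z-\tilde K^{-1}$. If $\|\tilde N\|_F\le1/(4b^3)$, then*

$$
\|\hat K-\tilde K\|_F\le2b^2\|\tilde N\|_F,\qquad \lambda\|\hat Z-\tilde Z\|_F\le5b^4\|\tilde N\|_F .
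$$

*Proof.* Put $D=\tilde K-\hat K$. By (3),

$$
\hat K^{-1}D\tilde K^{-1}=\hat K^{-1}-\tilde K^{-1}=\tilde N+\lambda(\hat Z-\tilde Z). \tag{4}
$$

Monotonicity of the sign gives $\langle\hat Z-\tilde Z,D\rangle\le0$. Taking the inner product of (4) with $D$ therefore yields

$$
\frac{\|D\|_F^2}{b(b+\|D\|_F)}\le\|\tilde N\|_F\|D\|_F .
$$

Hence $\|D\|_F\le2b^2\|\tilde N\|_F\le1/(2b)$, and so $\hat K^{-1}\preceq2bI$. The left side of (4) then has Frobenius norm at most $4b^4\|\tilde N\|_F$, which gives the second bound. ∎

### 2.1 False edge control with RobSel

In this subsection $\alpha\in(0,1)$ and $\kappa\ge1$ are fixed. Limits are taken along an arbitrary sequence of triples $(n,d,\Sigma)$. Write $N=A_n-\Sigma$, and let $P=(\rho_{ij})$ be the correlation matrix of $\Sigma$.

The radius (2) leaves no margin above the largest noise entry. The next lemma shows that few entries come close to it.

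**Lemma 2 (Size of the radius).** *Suppose $I\preceq\Sigma\preceq\kappa I$, $d\to\infty$ and $\log d=o(n)$. Then $n\delta^2\to\infty$ and $\delta^2=O(\log d/n)$. Moreover, there are $\pi_1,\dots,\pi_d\ge0$ with $\sum_i\pi_i\to0$ such that, eventually,*

$$
\mathbb P(|N_{ij}|>0.9\,\delta)\le\pi_i+\pi_j\quad\text{whenever }|\rho_{ij}|\le0.1 .
$$

*Proof.* Let $\xi,\xi'$ be standard normal with correlation $\rho$. The cumulant generating function of $\xi\xi'-\rho$ is $(1+\rho^2)\theta^2/2+O(|\theta|^3)$ near zero, uniformly in $\rho$. Chernoff's bound gives, for small $u$,

$$
\mathbb P\big(|N_{ij}|>u\sqrt{\Sigma_{ii}\Sigma_{jj}}\big)\le2\exp\Big\{-\frac{(1-O(u))\,nu^2}{2(1+\rho_{ij}^2)}\Big\}. \tag{5}
$$

A union bound shows that eventually $\delta\le3\kappa\sqrt{\log d/n}$.

Next let $Y=\sum_i\mathbf 1(|N_{ii}|>\delta)$. The $i$th summand is a function of the $n$ standardized observations of variable $i$. Expand it in orthonormal multivariate Hermite polynomials, with coefficients $a_{i\beta}$. Then

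$$
\operatorname{Var}Y=\sum_{\beta\ne0}\sum_{i,j}a_{i\beta}a_{j\beta}\,\rho_{ij}^{|\beta|}.
$$

Since $P\preceq\kappa I$, the Schur product theorem gives $(\rho_{ij}^k)_{i,j}\preceq\kappa I$ for all $k\ge1$. Thus $\operatorname{Var}Y\le\kappa\,\mathbb EY$. By (2) and Chebyshev's inequality, $1-\alpha\le\mathbb P(Y=0)\le\kappa/\mathbb EY$. With $x_i=\sqrt n\,\delta/(2\Sigma_{ii})$, this reads

$$
\sum_{i=1}^d\mathbb P\big(|\chi_n^2/n-1|>2x_i/\sqrt n\big)\le\frac{\kappa}{1-\alpha}. \tag{6}
$$

The $x_i$ lie within a factor $\kappa$ of one another. If they were bounded along a subsequence, the central limit theorem would make the left side of (6) diverge. Hence $\min_ix_i\to\infty$ and $n\delta^2\to\infty$.

If $x\to\infty$ and $x=o(\sqrt n)$, the moderate deviation principle (Dembo & Zeitouni 1998, Theorem 3.7.1) gives

$$
\log\mathbb P\big(|\chi_n^2/n-1|>2x/\sqrt n\big)=-(1+o(1))x^2 .
$$

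This holds along every such sequence, so it holds uniformly over the $x_i$. By (6), $\sum_ie^{-1.25x_i^2}=O(1)$. Therefore $\pi_i=2e^{-1.5x_i^2}$ satisfies $\sum_i\pi_i\to0$.

Finally, let $|\rho_{ij}|\le0.1$. Since $2(0.81)/1.01>1.5$, inequality (5) eventually gives

$$
\mathbb P(|N_{ij}|>0.9\,\delta)\le2e^{-1.5x_ix_j}\le\pi_i+\pi_j.\qquad∎
$$

**Theorem 1 (False edges of graphical lasso).** *Suppose $\operatorname{cond}(\Sigma)\le\kappa$, $d\to\infty$ and $(s+1)\log d=o(n)$. For every $\varepsilon>0$, RobSel satisfies*

$$
\limsup\ \mathbb P\big(FP>\{c(\kappa)+\varepsilon\}s_\tau\big)\le\alpha. \tag{7}
$$

*Suppose in addition that all non-zero partial correlations have magnitude at least $\rho_{\min}$, where $n\rho_{\min}^2/\log d\to\infty$. If $\tau=0$ or $m=o(s)$, then*

$$
\limsup\ \mathbb P\big(FDP>q(\kappa)+\varepsilon\big)\le\alpha. \tag{8}
$$

*Proof.* Rescale so that $I\preceq\Sigma\preceq\kappa I$. We work on the event $\mathcal C=\{\|N\|_\infty\le\delta\}$, which has probability at least $1-\alpha$. By (S1), nodes that are isolated in the true graph remain isolated on $\mathcal C$. This settles the case $s=0$. Otherwise, restrict all matrices to the $m\le2s$ non-isolated nodes. Lemma 1 will be used with $b=2\kappa$.

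*Step 1: the noiseless problem.* Let $(K^0,Z^0)$ solve (3) with $A=\Sigma$ and $\lambda=\delta$. Apply Lemma 1 to this problem with $\tilde K=\Omega$ and the subgradient that vanishes on $\Xi$. The residual has norm at most $2\delta\sqrt s\to0$, so

$$
\|K^0-\Omega\|_F=O(\delta\sqrt s)=o(1). \tag{9}
$$

The map $\mathcal Q(M)=K^0M\Omega$ is self-adjoint on $m\times m$ matrices. Its eigenvalues are products of eigenvalues of $K^0$ and $\Omega$, so its condition number is at most $\kappa^2+o(1)$. Hence, for a suitable $a>0$, the map $I-a\mathcal Q$ has operator norm at most

$$
\mu_n=\frac{\kappa^2-1}{\kappa^2+1}+o(1).
$$

Let $Z^0_\Xi$ equal $Z^0$ on $\Xi$ and zero elsewhere. By (3), $\delta\mathcal Q(Z^0)=\Omega-K^0$. It follows that

$$
\delta\langle Z^0_\Xi,\mathcal Q(Z^0)\rangle=-\sum_{(i,j)\in\Xi}|K^0_{ij}|\le0 .
$$

As in the Kantorovich–Wielandt inequality, this implies

$$
\|Z^0_\Xi\|_F^2\le\langle Z^0_\Xi,(I-a\mathcal Q)Z^0\rangle\le\mu_n\|Z^0_\Xi\|_F\|Z^0\|_F .
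$$

Since $\|Z^0\|_F^2\le\|Z^0_\Xi\|_F^2+2s_\tau$, we obtain

$$
\|Z^0_\Xi\|_F^2\le\frac{\mu_n^2}{1-\mu_n^2}\,2s_\tau=\{c(\kappa)+o(1)\}\,2s_\tau . \tag{10}
$$

*Step 2: the noise.* Define the sets of entries

$$
T=\{e:|Z^0_e|>0.05\ \text{ or }\ |\rho_e|>0.1\},\qquad B=\{e\notin T:|N_e|>0.9\,\delta\}.
$$

The set $T$ is deterministic and contains the diagonal. It has size $O(s)$, by (10) and the bound $\|P\|_F^2\le\kappa m$. Lemma 2 gives $\mathbb E|B|\le2m\sum_i\pi_i=o(s)$.

Let $\tilde N$ equal $N$ on $T\cup B$ and zero elsewhere, and put $\tilde Z=Z^0-(N-\tilde N)/\delta$. Outside $T\cup B$ we have $K^0_e=0$ and $|\tilde Z_e|\le0.95$. Thus $\tilde Z$ is a subgradient at $K^0$, and

$$
A_n+\delta\tilde Z-(K^0)^{-1}=\tilde N .
$$

Since $\mathbb EN_e^2\le2\kappa^2/n=o(\delta^2)$, on $\mathcal C$ we have

$$
\|\tilde N\|_F^2\le\sum_{e\in T}N_e^2+\delta^2|B|=o_{\mathbb P}(s\delta^2).
$$

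Lemma 1 now gives

$$
\|\hat K-K^0\|_F^2=o_{\mathbb P}(s\delta^2),\qquad\|\hat Z-\tilde Z\|_F^2=o_{\mathbb P}(s). \tag{11}
$$

*Step 3: counting.* Fix $\theta\in(0,0.05)$. A false non-zero entry $e\in\Xi$ has $|\hat Z_e|=1$. So either $|\hat Z_e-\tilde Z_e|\ge\theta$ or $|\tilde Z_e|>1-\theta$. In the second case $e\in T\cup B$, and hence $\tilde Z_e=Z^0_e$. Therefore

$$
2FP\le\frac{\|Z^0_\Xi\|_F^2}{(1-\theta)^2}+\frac{\|\hat Z-\tilde Z\|_F^2}{\theta^2}.
$$

Taking $\theta$ small and using (10) and (11) proves (7).

Each missed edge contributes at least $\rho_{\min}^2/\kappa^2$ to $\|\hat K-\Omega\|_F^2$. By (9) and (11), this squared norm is $O_{\mathbb P}(s\log d/n)$ on $\mathcal C$. Thus $TP=s-o_{\mathbb P}(s)$ on $\mathcal C$. Since $s_\tau=(1+o(1))s$, (8) follows. ∎

If $c(\kappa)s_\tau$ stays bounded below one for a fixed $\kappa>1$, then (7) is FWER control at level $\alpha$. The conclusion of Tran et al. is thus recovered, in high dimension, for graphs with sufficiently few edges.

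## 3 Worst-case examples and false discovery proportion

This section shows that $c(\kappa)$ cannot be lowered. Equality in Step 1 calls for a sign matrix that $\Omega\otimes\Omega$ maps to a multiple of a part of itself. The sign matrix must also lie in the sum of the two extreme eigenspaces of $\Omega\otimes\Omega$. We meet both requirements, up to a small error, with matrices that are diagonal in the Walsh basis.

### 3.1 Construction of the examples

Consider functions of independent fair bits, with norm $\|g\|_2=(\mathbb Eg^2)^{1/2}$. The Walsh characters are the finite products of the signs $(-1)^{\text{bit}}$, and they form an orthonormal basis. A *sign change* is a linear map $R$ that multiplies each character by $+1$ or $-1$. It is a self-adjoint isometry, and $R^2=I$.

**Lemma 3 (Concentration by a sign change).** *For all $\nu\in(0,1)$ and $\zeta>0$, there are an integer $k$, a sign change $R$, and functions $z,f$ on $\mathbb F_2^k$ such that*

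$$
z(a)\in\{-1,1\},\qquad f(a)\in\{0,z(a)\},\qquad\|Rz-f/\nu\|_2\le\zeta .
$$

*Proof.* We first obtain $Rz=f/\nu$ exactly, using infinitely many bits. Suppose that $\nu=1/(1+h)$ with $h\in(0,1)$. Group the bits into independent uniform variables $\omega_1,\omega_2,\dots$.

Define a planar martingale $(x_j,y_j)$ whose $j$th step uses $\omega_j$. It starts at the origin, and its first step is to $(\pm1,0)$. The four points $\pm(1,1)$ and $\pm(2+h,-h)$ are absorbing. For $\sigma=\pm1$, the remaining moves are

$$
\begin{aligned}
\text{even steps:}&\quad\sigma(1,y)\ \to\ \sigma(1,1)\ \text{ or }\ \sigma(1,-h),\qquad y\in\{0,h\},\\
\text{odd steps:}&\quad\sigma(1,-h)\ \to\ \sigma(2+h,-h)\ \text{ or }\ -\sigma(1,h).
\end{aligned}
$$

The first destination has probability $(y+h)/(1+h)$ at even steps and $2/(3+h)$ at odd steps. These choices make the increments centered. They are bounded away from zero, so absorption occurs almost surely. The martingale is bounded and thus converges in $L^2$ to its absorbing point $(x,y)$.

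Odd steps change only the first coordinate, and even steps only the second. The Walsh expansion of the $j$th increment contains only characters that involve $\omega_j$ and no later variable. Let $R$ multiply these characters by $(-1)^{j+1}$ and fix the constants. Then $Rx=x$ and $Ry=-y$.

Put $z=(x+y)/2$, so that $Rz=(x-y)/2$. At $\pm(1,1)$ we have $z=\pm1$ and $Rz=0$. At $\pm(2+h,-h)$ we have $z=\pm1$ and $Rz=(1+h)z$. Hence $f=\nu Rz$ takes values in $\{0,z\}$. This covers all $\nu\in(1/2,1)$.

If $(z,f,R)$ works for $\nu$, then $(z^{\otimes l},f^{\otimes l},R^{\otimes l})$ works for $\nu^l$. This covers all $\nu\in(0,1)$.

Finally, $(z,f)$ takes four values. It therefore agrees, outside an event of arbitrarily small probability, with a pair $(z',f')$ that takes values in the same set and depends on finitely many bits. The map $R$ preserves the functions of those bits, and

$$
\|Rz'-f'/\nu\|_2\le\|z'-z\|_2+\|f'-f\|_2/\nu.\qquad∎
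$$

The four absorbing points form the configuration known from separate convexity and bi-martingales (Aumann & Hart 1986; Tartar 1993). Martingales of this type are also extremal in Burkholder's (1991) tail bounds for transforms of bounded martingales. We now convert them into covariance matrices.

**Proposition 1 (An extremal correlation matrix).** *Let $\kappa>1$ and $\varepsilon\in(0,1)$. There are a $p\times p$ correlation matrix $\Sigma_\star$, with $\operatorname{cond}(\Sigma_\star)\le\kappa$ and $s\ge1$ true edges, and constants $\zeta,\lambda_0>0$ with the following property. For either value of $\tau$, every $\lambda>0$ and every input with $\|A-\Sigma_\star\|_\infty\le\zeta\lambda$, the solution of (1) satisfies*

$$
\begin{cases}FP\ge(1-\varepsilon)\,c(\kappa)\,s_\tau&\text{if }\lambda\le\lambda_0,\\ TP\le\varepsilon s&\text{if }\lambda>\lambda_0.\end{cases} \tag{12}
$$

*Proof.* Choose $0<\nu<\mu<(\kappa^2-1)/(\kappa^2+1)$ such that

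$$
\frac{\nu^2}{1-\nu^2}>(1-\varepsilon)c(\kappa). \tag{13}
$$

We will choose $\zeta\in(0,1/2)$ small, and afterwards $\eta>0$ small. The constants $C,c_1,c_2$ and those implicit in $O(\zeta)$ depend only on $\mu$ and $\nu$.

*Step 1: the model.* Take $z,f,R$ from Lemma 3. Add $k'$ further bits on which $z$ and $f$ do not depend, with $2^{-k'}\le\zeta^2$, and replace $R$ by $R\otimes I$. Index the nodes by $\mathbb F_2^{k+k'}$, and put $p=2^{k+k'}$.

As a matrix, $R$ is block diagonal with $2^{k'}$ equal blocks. Let $\mathcal B$ be the set of entries in these blocks. It contains the diagonal, so $p\le|\mathcal B|\le\zeta^2p^2$.

For a function $g$, let $[g]$ be the matrix with entries $g(a+b)$. These are exactly the matrices that are diagonal in the Walsh basis. They are symmetric, have constant diagonal, and form a commutative algebra containing $R$. Moreover, $R[g]=[Rg]$ and $\|[g]\|_F=p\|g\|_2$.

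Put $F=[f]$ and $S=[z-f]$. These matrices have entries in $\{0,\pm1\}$ and complementary supports. Lemma 3 and $R^2=I$ give

$$
\|R(S+F)-F/\nu\|_F\le\zeta p,\qquad\|RF-\nu(S+F)\|_F\le\zeta p. \tag{14}
$$

Since $R$ is an isometry, $F$ has $(\nu^2+O(\zeta))p^2$ non-zero entries. Define

$$
\Omega_0=(I-\mu R)^{1/2},\qquad\Omega=\Omega_0+\eta S,\qquad\Sigma=\Omega^{-1}.
$$

The matrix $\Omega_0$ is supported on $\mathcal B$, and its condition number is at most $\sqrt{(1+\mu)/(1-\mu)}<\kappa$. So $\Sigma\succ0$ and $\operatorname{cond}(\Sigma)\le\kappa$ for small $\eta$. Outside $\mathcal B$, the true edges are exactly the support of $S$. Hence

$$
2s=(1-\nu^2+O(\zeta))p^2,\qquad2s_\tau=(1-\nu^2+O(\zeta))p^2. \tag{15}
$$

The matrix $\Sigma$ belongs to the algebra, so a scalar multiple of it is a correlation matrix. By scale invariance, it suffices to prove (12) for $\Sigma$.

*Step 2: an approximate path.* Write $\lambda=\eta t$, and put $g_0=\mu/\nu-1>0$. Define

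$$
w=\min\Big\{\frac{(t-1)_+}{1+\mu\nu},\ \frac{g_0}{1-\mu^2}\Big\},\qquad u=\min(t,1)+\mu\nu w,
$$

$$
\phi=g_0\min(t,1)-(1-\mu^2)w .
$$

Our candidates for the solution and its subgradient are

$$
\tilde K=\Omega_0+\eta\{(1-t)_+S+\phi F\},\qquad Y=\frac{uS+(u+w)F}{t}.
$$

We have $0\le\phi\le g_0$ and $0<u\le u+w\le t$. Also, $u=t$ when $t\le1$, and $u+w=t$ when $\phi>0$. Thus $Y$ satisfies the subgradient conditions at $\tilde K$ outside $\mathcal B$. Modify it on $\mathcal B$ to obtain a subgradient $\tilde Z$. Then $\|\tilde Z-Y\|_F\le2\zeta p$.

Let

$$
M=\frac{\Omega-\tilde K}{\lambda}=\frac{\min(t,1)S-\phi F}{t}.
$$

Its entries are bounded uniformly in $t$. The definitions of $u$ and $\phi$ give the identity

$$
u(S+F)+wF-\mu\{uF/\nu+w\nu(S+F)\}=\min(t,1)S-\phi F .
$$

Together with (14) and $u+w\le t$, this yields

$$
\|(I-\mu R)Y-M\|_F\le\zeta p. \tag{16}
$$

By commutativity, $\tilde K^{-1}-\Sigma=\lambda\tilde K^{-1}\Sigma M$. As $\eta\to0$, the matrix $\tilde K^{-1}\Sigma$ tends to $(I-\mu R)^{-1}$, uniformly in $t$. So for small $\eta$, (16) gives $\|\tilde K^{-1}-\Sigma-\lambda Y\|_F\le C\zeta p\lambda$ for all $t>0$. Since $\|A-\Sigma\|_F\le\zeta p\lambda$, it follows, after enlarging $C$, that

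$$
\|A+\lambda\tilde Z-\tilde K^{-1}\|_F\le C\zeta p\lambda .
$$

For small $\eta$ and all $\lambda\le\sqrt\eta$, Lemma 1 applies with $b=2/\sqrt{1-\mu}$. Enlarging $C$ again, we obtain

$$
\|\hat K-\tilde K\|_F\le C\zeta p\lambda,\qquad\|\hat Z-\tilde Z\|_F\le C\zeta p. \tag{17}
$$

*Step 3: counting.* Let $t_1>1$ be the value of $t$ at which $w=g_0/\{2(1-\mu^2)\}$. Put $\lambda_0=\eta t_1$, which is less than $\sqrt\eta$ for small $\eta$. There are three cases.

If $\lambda\le\lambda_0$, then $\phi/t\ge c_1:=g_0/(2t_1)$. Every entry $e\notin\mathcal B$ in the support of $F$ has $\Omega_e=0$ and $|\tilde K_e|\ge c_1\lambda$. By (17), at most $(C\zeta p/c_1)^2$ of these entries vanish in $\hat K$. Hence $2FP\ge(\nu^2-O(\zeta))p^2$.

If $\lambda_0<\lambda\le\sqrt\eta$, then $u/t\le1-c_2$ for some $c_2>0$, because $u/t$ decreases strictly from one on $[1,\infty)$. Every selected true edge outside $\mathcal B$ therefore has $|\hat Z_e-\tilde Z_e|\ge c_2$. By (17), $2TP\le(C\zeta p/c_2)^2+\zeta^2p^2$.

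If $\lambda>\sqrt\eta$, we use that $\Omega_0^{-1}$ vanishes outside $\mathcal B$. For small $\eta$ we have $\|\Sigma-\Omega_0^{-1}\|_\infty\le\sqrt\eta/2$, so $|A_e|\le\lambda$ outside $\mathcal B$. By (S1), $2TP\le\zeta^2p^2$.

For small enough $\zeta$, these bounds together with (13) and (15) prove (12). ∎

### 3.2 Application to RobSel and other tuning rules

Proposition 1 covers the values of $\lambda$ that dominate the noise. Adding independent variables takes care of all smaller values.

**Theorem 2 (Lower bound along the whole path).** *Fix $\kappa>1$, $\varepsilon\in(0,1)$ and $\tau\in\{0,1\}$, and take $\Sigma_\star$ and $\lambda_0$ from Proposition 1. Let $\Sigma=\Sigma_\star\oplus I_{d-p}$. Then $\Sigma$ is a correlation matrix with $\operatorname{cond}(\Sigma)\le\kappa$, and graphical lasso with input $A_n$ satisfies*

$$
\lim_{d\to\infty}\liminf_{n\to\infty}\ \mathbb P\big(\text{(12) holds simultaneously for all }\lambda>0\big)=1 .
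$$

*Proof.* The eigenvalues of $\Sigma_\star$ average to one, so the identity block does not change the condition number. It also leaves $s$ and $s_\tau$ unchanged.

Put $L=\lceil c(\kappa)s_\tau\rceil$ and $\ell=\sqrt{3\log d}$. Split the added nodes into $L$ groups of nearly equal size. Consider the event on which all of the following hold:

1. $\sqrt n\,|(A_n-\Sigma)_{ij}|<\zeta\ell$ for all $i,j\le p$.
2. $\sqrt n\,|(A_n)_{ij}|<\ell$ for all $i\le p<j$.
3. Each group contains a pair $i\ne j$ with $\sqrt n\,|(A_n)_{ij}|>\ell$.

For fixed $d$, $\sqrt n(A_n-\Sigma)$ converges in distribution to a centered Gaussian matrix $H$. The conditions define an open set, so it suffices to show that $H$ satisfies them with probability tending to one as $d\to\infty$.

Condition 1 involves a fixed number of entries, while $\ell\to\infty$. Condition 2 fails with probability at most $2pd\,e^{-\ell^2/2}=2pd^{-1/2}$. For condition 3, each group contains order $d^2$ independent standard normal entries. Each exceeds $\ell$ in magnitude with probability $d^{-3/2+o(1)}$, so this condition also holds with probability tending to one.

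On this event, take $n$ so large that $\ell/\sqrt n\le\lambda_0$. If $\lambda\ge\ell/\sqrt n$, then condition 2 and (S1) separate the first $p$ nodes from the rest. By condition 1, Proposition 1 applies to these nodes, and the other nodes can only add false edges.

If $\lambda<\ell/\sqrt n$, then condition 3 and (S2) show that at least $2L$ added nodes are non-isolated. All their edges are false, so $FP\ge L$. ∎

Because Theorem 2 holds for all $\lambda$ at once, it covers cross-validation, information criteria, the bootstrap version of RobSel, and even an oracle that knows the true graph. On the event of the theorem, any choice that finds more than a fraction $\varepsilon$ of the true edges has $FDP\ge(1-\varepsilon)q(\kappa)$. Taking $n$ large enough for each $d$ also shows that the constant in (7) is optimal for both values of $\tau$.

Combining the two theorems gives the exact replacement for the FWER statement, with $n\to\infty$ taken first as in Tran et al.

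**Corollary 1 (Exact threshold).** *Let $\tau=0$, $\kappa>1$ and $\alpha\in(0,1)$. RobSel satisfies*

$$
\lim_{d\to\infty}\ \sup_{\operatorname{cond}(\Sigma)\le\kappa}\ \limsup_{n\to\infty}\ \mathbb P(FDP>\gamma)=\begin{cases}1,&0\le\gamma<q(\kappa),\\ \alpha,&q(\kappa)<\gamma<1.\end{cases}
$$

*The first line also holds for $\tau=1$.*

*Proof.* For fixed $\Sigma$ we have $\delta\to0$. The first line therefore follows from Theorem 2, with $\varepsilon$ chosen so that $(1-\varepsilon)q(\kappa)>\gamma$.

Let $\gamma>q(\kappa)$, and suppose that the upper limit in $d$ exceeded $\alpha$. We could then choose $d\to\infty$ and matrices $\Sigma$ for which the probability exceeds a fixed $\alpha'>\alpha$ at arbitrarily large $n$. Taking each $n$ large enough would satisfy all assumptions of Theorem 1 and contradict (8).

To see that $\alpha$ is attained, take $\Sigma=I$. By (S2), $FDP=1$ as soon as an off-diagonal entry of $A_n$ exceeds $\delta$ in magnitude. Here $\sqrt n\,\delta\to r$, the $1-\alpha$ quantile of $\|H\|_\infty$. The entries of $H$ on and above the diagonal are independent, with variances $2$ and $1$ respectively.

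Write $\bar\Phi$ for the standard normal upper tail. Independence gives $d^2\bar\Phi(r)=O(1)$ as $d\to\infty$. Hence $r\to\infty$ and $de^{-r^2/4}=O(\sqrt r)$. It follows that

$$
\mathbb P\big(\max_{i<j}|H_{ij}|>r\big)\ge\alpha-2d\,\bar\Phi(r/\sqrt2)=\alpha-O(r^{-1/2}).\qquad∎
$$

The case $\gamma=0$ shows that the worst-case FWER tends to one for every $\kappa>1$. Table 1 evaluates the two constants.

| Condition number $\kappa$ | 1.25 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| False edges per true edge, $c(\kappa)$ | 0.051 | 0.174 | 0.563 | 1.78 | 5.76 | 24.5 |
| False discovery proportion, $q(\kappa)$ | 0.048 | 0.148 | 0.360 | 0.640 | 0.852 | 0.961 |

*Table 1. Worst-case limits for RobSel with unpenalized diagonal. They do not depend on $\alpha$.*

Tran et al. also report that the RobSel graph approaches the graph of Holm-corrected partial correlation tests as $n$ grows. For fixed $\Sigma$, Holm's method returns the true graph with asymptotic probability at least $1-\alpha$ (Drton & Perlman 2007). The RobSel graph contains the true graph with probability tending to one. When both events occur, the Jaccard index of the two graphs is $1-FDP$. The agreement that can be guaranteed for large $d$ and $\tau=0$ is thus $1-q(\kappa)=4\kappa^2/(\kappa^2+1)^2$.

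## 4 Discussion

In the regimes studied here, $\alpha$ bounds the probability that the error guarantee of RobSel fails. The number of false edges that the guarantee must allow is set by the condition number. No other choice of the regularization parameter lowers that allowance in the worst case without losing almost all true edges.

The extremal matrices have large dimension and many weak edges. They do not conflict with the good behavior that Tran et al. observed on their simulated graph. Our upper bound is for Gaussian data, the exact radius (2) and $(s+1)\log d=o(n)$, and we have not proved it for the bootstrap radius. For a penalized diagonal, the constant $c(\kappa)$ is sharp relative to $s+m/2$. Since $s+m/2\le2s$, our arguments place the corresponding FDP threshold between $q(\kappa)$ and $2c(\kappa)/\{1+2c(\kappa)\}$, but they do not determine it exactly.

## References

Aumann, R. J., & Hart, S. (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54, 159–180.

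Banerjee, O., El Ghaoui, L., & d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9, 485–516.

Burkholder, D. L. (1991). Explorations in martingale theory and its applications. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464. Springer.

Cisneros-Velarde, P., Petersen, A., & Oh, S.-Y. (2020). Distributionally robust formulation and model selection for the graphical lasso. *Proceedings of AISTATS*, PMLR 108, 756–765.

Dembo, A., & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Drton, M., & Perlman, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statistical Science*, 22, 430–449.

Friedman, J., Hastie, T., & Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9, 432–441.

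Graczyk, P., Kołodziejek, B., Nakashima, H., & Wilczyński, M. (2025). From graphical lasso to atomic norms: High-dimensional pattern recovery. arXiv:2506.13353.

Heinävaara, O., Leppä-aho, J., Corander, J., & Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Hejný, I., Bonaccolto, G., Kremer, P., Paterlini, S., Bogdan, M., & Wallin, J. (2026). Asymptotic theory for graphical SLOPE: Precision estimation and pattern convergence. arXiv:2604.12771.

Mazumder, R., & Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13, 781–794.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters*, 78, 880–884.

Ravikumar, P., Wainwright, M. J., Raskutti, G., & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 935–980.

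Rothman, A. J., Bickel, P. J., Levina, E., & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2, 494–515.

Su, W., Bogdan, M., & Candès, E. (2017). False discoveries occur early on the Lasso path. *Annals of Statistics*, 45, 2133–2150.

Tartar, L. (1993). Some remarks on separately convex functions. In *Microstructure and Phase Transition*, IMA Volumes in Mathematics and its Applications 54. Springer.

Tran, C., Cisneros-Velarde, P., Oh, S.-Y., & Petersen, A. (2022). Family-wise error rate control in Gaussian graphical model selection via distributionally robust optimization. arXiv:2201.12441.

Yuan, M., & Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94, 19–35.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 894–942.

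Zhang, C.-H., & Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*, 36, 1567–1594.
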